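# The Cube-Root Price of Line-Search in Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case linear rate of the decentralized backtracking method of Kuruzov, Scutari, and Gasnikov for minimizing a sum of smooth, strongly convex functions over a network. Let $\kappa$ be the condition number and $\lambda$ the spectral gap. With a stepsize tuned to the smoothness constant, the iteration needs $\mathcal O((\kappa+1/\lambda)\log(1/\varepsilon))$ steps. With line-search, the best unconditional bound was $\mathcal O((\kappa/\lambda)\log(1/\varepsilon))$. We prove that the true worst-case order is
$$\big(\kappa+\kappa^{1/3}/\lambda\big)\log(1/\varepsilon).$$
The upper bound covers every polynomial stepsize-growth schedule. The matching lower bound uses the schedule without growth, and holds on every network in dimension three. Thus line-search can be polynomially slower than a conservative fixed stepsize, because it accepts steps that are too long. One additional local test, requiring no extra gradients or communications, restores the order $\kappa+1/\lambda$ while keeping the method parameter-free.

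## 1 Introduction

We consider $m>1$ agents, connected by a fixed undirected graph, who wish to solve
$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m f_i(x).\tag{P}$$
The loss $f_i$ is private to agent $i$, $L$-smooth, and $\mu$-strongly convex. We write $\kappa=L/\mu$, and $\lambda$ for the spectral gap of the gossip matrix. In this section, iteration counts omit the factor $\log(1/\varepsilon)$.

**Rate separation:** When $L$ is known, primal-dual methods such as NIDS solve (P) in $\mathcal O(\kappa+1/\lambda)$ iterations [5, 6]. The cost of optimizing and the cost of averaging add up. Accelerated methods with known parameters are faster still [18], and are outside our scope.

**Adaptive decentralized methods:** Kuruzov, Scutari, and Gasnikov [1] removed the need to know $L$, combining local backtracking with a min-consensus on the stepsizes. Their analysis has two regimes. If a certain ratio, which depends on the trajectory and the solution, stays above a threshold, the complexity is $\mathcal O(\kappa+1/\lambda)$. Otherwise the guarantee is $\mathcal O(\kappa/\lambda)$.

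Later work treats neighbor-only coordination and composite losses [2, 3]. The recent line-search-free method of [4] also has complexity $\mathcal O(\kappa/\lambda)$, which is reported there to match the existing line-search methods. Other adaptive schemes for networks appear in [7, 8, 9].

**Open questions and challenges:** *Is the second regime real?* In centralized optimization, a longer accepted step only improves the guarantee. Over a network, the dual stepsize is the reciprocal of the primal one, so a long primal step slows the dual variable. But the step must keep passing the line-search, and this restricts the trajectory. The two effects have to be compared over many consecutive iterations. We know of no earlier lower bound of this kind, and of no unconditional improvement on $\kappa/\lambda$ for these methods.

**Major contributions:** We answer the question as follows.

1. *A faster unconditional rate:* The algorithm of [1], unchanged, always has complexity $\mathcal O(\kappa+\kappa^{1/3}/\lambda)$ (Theorem 4).

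2. *A matching lower bound:* This order is attained for every gossip matrix and every $\kappa$ (Theorem 5). When $\lambda\le1/\kappa$, line-search loses a factor of order $\kappa^{1/3}$ against a fixed stepsize.

3. *Adaptivity with rate separation:* Adding a secant test to the backtracking gives complexity $\mathcal O(\kappa+1/\lambda)$ on every trajectory (Theorem 6).

Our proofs borrow several ideas. Convexity inequalities between distant iterates are familiar from the Zames–Falb analysis of first-order methods [10]. We turn them into a rate by a discrete form of hole-filling [11]. The hard instance uses smooth convex interpolation [12], which was applied to rotating trajectories in [13].

### 1.1 Notation and paper organization

We stack the agents' variables as rows, $\mathbf X=[x_1,\dots,x_m]^\top$, and set $F(\mathbf X)=\sum_if_i(x_i)$. Matrices carry the Frobenius inner product, and $\|X\|_P^2=\langle PX,X\rangle$ for $P\succeq0$. The pseudoinverse of $P$ is $P^\dagger$. The Bregman divergence of $f$ is
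$$B_f(y,z)=f(y)-f(z)-\langle\nabla f(z),y-z\rangle .$$
Constants $C$ are absolute, while $C_\beta$ and $\mathcal O_\beta$ may depend on $\beta$ only (likewise for $\delta$).

Sections 2 and 3 describe the setting and the algorithm. Sections 4 and 5 state the results. All proofs are in the appendix.

## 2 Problem Setup

The graph $\mathcal G$ is connected, and the losses satisfy the following.

**Assumption 1.** *Each $f_i$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^n$, with $0<\mu\le L<\infty$.*

**Definition 2** (Gossip matrices). *A gossip matrix is $W=(1-c)I+c\widetilde W$, where $c\in(0,1/2]$ and $\widetilde W$ is symmetric and stochastic, with positive entries exactly on the diagonal and on the edges of $\mathcal G$. Its spectral gap is $\lambda=1-\lambda_2(W)$, where $\lambda_2$ is the second largest eigenvalue.*

Such a matrix satisfies $0\prec W\preceq I$ and $0<\lambda<1$. We define
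$$A=I-W,\qquad Q=W^{-1}-I,\qquad M=Q^\dagger .$$
These matrices commute, and their null space is spanned by $1_m$. The nonzero eigenvalues of $A$ and $Q$ are at least $\lambda$. Since $A=WQ$ and $W(I-W)\preceq I/4$,
$$A\preceq(1-\lambda)Q,\qquad \lambda Q\preceq QA\preceq Q,\qquad A^2\preceq QA,\qquad A^2\preceq Q/4.\tag{1}$$

Let $x^\star$ solve (P), and put $\mathbf X^\star=1_m(x^\star)^\top$ and $\mathbf D^\star=-\nabla F(\mathbf X^\star)$.

## 3 The Algorithm

We study Algorithm 1 of [1], which reads as follows.

---

**Algorithm 1**

**Data:** $\mathbf X^0$, $\mathbf D^0=0$, $\alpha_{-1}>0$, $\delta\in(0,1]$, growth factors $\gamma_k\ge1$, and a gossip matrix $W$. For $k=0,1,\dots$:

**(S.1) Communication:** $\mathbf X^{k+1/2}=W\mathbf X^k$ and $\mathbf D^{k+1/2}=W\big(\mathbf D^k+\nabla F(\mathbf X^{k+1/2})\big)$.

**(S.2) Line-search:** Let $x$ and $p$ be the $i$-th rows of $\mathbf X^{k+1/2}$ and $\mathbf D^{k+1/2}$. Agent $i$ finds the largest $\alpha\in\{2^{-j}\gamma_k\alpha_{k-1}:j=0,1,\dots\}$ such that
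$$B_{f_i}(x-\alpha p,\,x)\le\frac{\delta\alpha}{2}\|p\|^2.\tag{2}$$

**(S.3) Min-consensus:** $\alpha_k$ is the smallest of the agents' values.

**(S.4) Update:**
$$\mathbf X^{k+1}=\mathbf X^{k+1/2}-\alpha_k\mathbf D^{k+1/2},\qquad \mathbf D^{k+1}=\mathbf D^{k+1/2}+\frac{\mathbf X^k-\mathbf X^{k+1/2}}{\alpha_k}-\nabla F(\mathbf X^{k+1/2}).$$

---

### 3.1 Discussion

**On the parameters:** Throughout, we assume that for some $\beta\ge0$,
$$1\le\gamma_k\le e^{\beta/(k+1)}\qquad\text{and}\qquad\alpha_{-1}\ge\delta/(2L).\tag{3}$$
The first condition covers all schedules in [1, Corollary 4.1], including $\gamma_k\equiv1$. It implies $\Gamma_k:=\prod_{j=0}^k\gamma_j\le(e(k+1))^\beta$. The second condition is implicit in [1], and can always be met by enlarging $L$.

**On the dynamics:** We abbreviate
$$y_k=\mathbf X^{k+1},\quad z_k=\mathbf X^{k+1/2},\quad d_k=\mathbf D^{k+1},\quad g_k=\nabla F(z_k),$$
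$$v_k=y_k-y_{k-1},\qquad s_k=y_k-z_k,\qquad b_k=B_F(y_k,z_k).$$
Steps (S.1) and (S.4) are then equivalent to
$$z_k=Wy_{k-1},\qquad v_k=-\alpha_k(g_k+d_k),\qquad d_k-d_{k-1}=Qy_k/\alpha_k.\tag{4}$$
In particular, $s_k=v_k+Ay_{k-1}=Wv_k+Ay_k$.

We measure the error by the merit function of [1],
$$V^k=\|\mathbf X^k-\mathbf X^\star\|^2+\alpha_{k-1}^2\|\mathbf D^k-\mathbf D^\star\|_M^2 .$$
The analysis works with the *residual*
$$R_k:=\|v_k\|^2+\|y_k\|_Q^2=\|y_{k-1}\|_A^2+\|s_k\|^2_{W^{-1}}\ \ge\ \|s_k\|^2.\tag{5}$$
The two expressions agree because both expand to $\|y_k\|^2_{W^{-1}}-2\langle y_k,y_{k-1}\rangle+\|y_{k-1}\|^2$.

**On the backtracking:** Call $k$ a *backtracking iteration* if $\alpha_k\ne\gamma_k\alpha_{k-1}$. Parts (i) and (ii) of the next lemma are essentially contained in [1].

**Lemma 3.** *Under Assumption 1 and (3), the following hold for all $k\ge0$.*

*(i) We have $\delta/(2L)\le\alpha_k\le\Gamma_k\alpha_{-1}$ and $2\alpha_kb_k\le\|s_k\|^2$. At most $\log_2(2L\alpha_{-1}\Gamma_k/\delta)$ of the iterations $0,\dots,k$ are backtracking iterations.*

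*(ii) $V^{k+1}\le\gamma_k^2V^k$.*

*(iii) $R_k\le4\gamma_k^2V^k$ and $V^{k+1}\le\big(8\kappa(1+\alpha_kL)/(\delta\lambda)\big)^2R_k$.*

## 4 Convergence Results

The rate is governed by the first of the following two quantities:
$$\tau:=\frac\kappa\delta+\frac{\kappa^{1/3}}{\lambda},\qquad \ell_k:=\log(3+k+\tau+\alpha_{-1}L).$$

**Theorem 4.** *Under Assumption 1 and (3), the iterates of Algorithm 1 satisfy*
$$V^k\le V^0\exp\Big(-\frac{k}{C\tau}+C_\beta\,\ell_k^2\Big)\qquad\text{for all }k\ge0.$$

**Corollary 4.1.** *In the setting of Theorem 4, let $0<\varepsilon\le V^0$. Then $V^k\le\varepsilon$ for all $k\ge N_\varepsilon$, where*
$$N_\varepsilon=C\Big(\frac\kappa\delta+\frac{\kappa^{1/3}}\lambda\Big)\Big(\log\frac{V^0}\varepsilon+C_\beta\,\ell_0^2\Big).$$

For fixed $\delta$, the coefficient of $\log(1/\varepsilon)$ cannot be improved on any network.

**Theorem 5.** *Fix $\delta\in(0,1]$ and take $\gamma_k\equiv1$. For every gossip matrix $W$, every $\kappa\ge1$, and every $\alpha_{-1}>0$, there are losses on $\mathbb R^3$ satisfying Assumption 1 and (3) with $L/\mu=\kappa$, and a point $\mathbf X^0\ne\mathbf X^\star$, such that Algorithm 1 never backtracks and*
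$$\|\mathbf X^k-\mathbf X^\star\|\ge e^{-C_\delta k/\tau}\,\|\mathbf X^0-\mathbf X^\star\|\qquad\text{for all }k\ge0.$$

The two theorems give two regimes, which are determined by the problem data alone.

**(1) Well-connected regime:** If $\lambda\ge\kappa^{-2/3}$, the complexity is $\mathcal O(\kappa)$, as for centralized gradient descent. The unconditional bound of [1] gives this only when $\lambda$ is bounded away from zero.

**(2) Poorly connected regime:** If $\lambda<\kappa^{-2/3}$, the worst-case complexity has order $\kappa^{1/3}/\lambda$. This improves on the previous bound by a factor $\kappa^{2/3}$. It also shows that rate separation can fail for Algorithm 1.

**On the exponent $1/3$:** While the stepsize stays near some $\alpha\in[1/L,1/\mu]$, Lemma 8 shows that the residual decays on the time scale
$$\frac1{\alpha\mu}+\frac1\lambda\min\Big(\alpha L,\ \frac1{\sqrt{\alpha\mu}}\Big).$$
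The term $\alpha L$ is the slowdown of the dual variable. The term $(\alpha\mu)^{-1/2}$ comes from repeated acceptance of the step, and does not involve $L$. The two terms meet at $\alpha L=\kappa^{1/3}$.

The hard instance operates at this stepsize. Its iterates follow a helix whose axis is a direction of high curvature. A step along the axis alone would be rejected. The rotation around the axis enlarges the right-hand side of (2) enough for every step to pass.

**On local constants:** As in [1, 4], the constants in the upper bounds can be localized. Theorems 4 and 6 remain valid, with the same proofs, if $\mu$ and $L$ are the constants on an open convex set containing $x^\star$, the iterates, and the line-search trial points. Indeed, a convex function with $L$-Lipschitz gradient on such a set has a $1/L$-cocoercive gradient there [17].

**On the scope:** Theorem 5 shows that Theorem 4 is sharp over the class of schedules (3). We do not determine whether a particular growing schedule has a better worst case. We also do not treat the local min-consensus variant of [1].

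## 5 From the Descent Test to a Secant Test

Test (2) does not examine how the gradient changes between iterations. For $k\ge1$, agent $i$ already holds
$$\Delta x_i=x_i^{k+1/2}-x_i^{k-1/2},\qquad\Delta g_i=\nabla f_i(x_i^{k+1/2})-\nabla f_i(x_i^{k-1/2}).$$

---

**Algorithm 2**

Run Algorithm 1. In (S.2), for $k\ge1$, require $\alpha$ to satisfy both (2) and
$$\alpha\|\Delta g_i\|^2\le\langle\Delta g_i,\Delta x_i\rangle.\tag{6}$$

---

Condition (6) caps the stepsize at the short Barzilai–Borwein value [14]. Successive gradients also drive the stepsize rules of [4, 15]. Here the cap has a specific effect: it makes the residual contract at the separated rate.

**Theorem 6.** *Under Assumption 1 and (3), the iterates of Algorithm 2 satisfy*
$$V^k\le V^0\exp(-\sigma k+C_\beta\,\ell_k),\qquad\sigma:=\min\Big(\lambda,\frac\delta{2\kappa}\Big).$$
*Hence, for $0<\varepsilon\le V^0$, we have $V^k\le\varepsilon$ whenever*
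$$k\ge C\Big(\frac\kappa\delta+\frac1\lambda\Big)\Big(\log\frac{V^0}\varepsilon+C_\beta\,\ell_0\Big).$$

The constant stepsize $\delta/L$ always passes both tests. Theorem 6 therefore also proves the fixed-stepsize rate with which we compared Theorem 5.

# Appendix

We repeatedly use the following identity, which is verified by expanding its right-hand side:
$$\langle\nabla F(z')-\nabla F(z),\,y'-y\rangle=B_F(y',z)+B_F(y,z')-B_F(y,z)-B_F(y',z').\tag{7}$$

## A Proof of Lemma 3

**(i)** By smoothness, (2) holds for all $\alpha\le\delta/L$. An agent that backtracks therefore stops above $\delta/(2L)$, and the lower bound follows by induction.

By convexity, $B_{f_i}(x-\alpha p,x)/\alpha$ is nondecreasing in $\alpha$. Hence $\alpha_k$ passes every agent's test. Summing the tests gives $2\alpha_kb_k\le\delta\|s_k\|^2\le\|s_k\|^2$.

If $n_k$ of the iterations $0,\dots,k$ backtrack, then $\alpha_k\le2^{-n_k}\Gamma_k\alpha_{-1}$. This gives the remaining claims.

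**(ii)** Let $\widetilde V=\|y_{k-1}-\mathbf X^\star\|^2+\alpha_k^2\|d_{k-1}-\mathbf D^\star\|_M^2$, so that $\widetilde V\le\gamma_k^2V^k$. By (4),
$$R_k=\|y_k-y_{k-1}\|^2+\alpha_k^2\|d_k-d_{k-1}\|_M^2.\tag{8}$$
The columns of $d_k-\mathbf D^\star$ are orthogonal to $1_m$. Expanding the squares and using (4) again,
$$\widetilde V=V^{k+1}+R_k+2\alpha_k\langle g_k-\nabla F(\mathbf X^\star),\,y_k-\mathbf X^\star\rangle.$$
By (7), the inner product is at least $-b_k$. Since $2\alpha_kb_k\le\|s_k\|^2\le R_k$, we get $V^{k+1}\le\widetilde V$.

**(iii)** By (8) and the triangle inequality, $\sqrt{R_k}\le\sqrt{\widetilde V}+\sqrt{V^{k+1}}$. This proves the first bound.

Let $\Pi$ project onto $1_m^\perp$, and put $\tilde z=z_k-\mathbf X^\star$ and $\tilde g=g_k-\nabla F(\mathbf X^\star)$. We have
$$\|\Pi\tilde z\|\le\|\Pi y_k\|+\|s_k\|\le2\sqrt{R_k/\lambda},\qquad(I-\Pi)\tilde g=-(I-\Pi)v_k/\alpha_k.$$
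Splitting the inner product accordingly,
$$\mu\|\tilde z\|^2\le\langle\tilde g,\tilde z\rangle\le\Big(\frac1{\alpha_k}+\frac{2L}{\sqrt\lambda}\Big)\sqrt{R_k}\,\|\tilde z\|.$$
Thus $\|\tilde z\|\le4\kappa\sqrt{R_k}/(\delta\sqrt\lambda)$. The second bound now follows from
$$\|y_k-\mathbf X^\star\|\le\|\tilde z\|+\sqrt{R_k},\qquad\alpha_k\|d_k-\mathbf D^\star\|_M\le\lambda^{-1/2}\big(\sqrt{R_k}+\alpha_kL\|\tilde z\|\big).\qquad\square$$

## B Proof of Theorem 4

Call an interval $\mathcal J$ of iterations *$(\alpha,\eta)$-regular* if $\alpha\le\alpha_k\le2\alpha$ on $\mathcal J$, and $1\le\alpha_{k+1}/\alpha_k\le e^\eta$ whenever $k,k+1\in\mathcal J$. For such an interval, define
$$\hat\mu=\min(\alpha\mu,1),\quad\hat L=\max(\alpha L,1),\quad T=\Big\lceil\frac{300}{\sqrt{\hat\mu}}\Big\rceil,\quad\tau_\alpha=T^2+\frac{\min(T,\hat L)}\lambda.$$
For an interval $\mathcal I$, let $\partial\mathcal I$ be the set of integers within distance $2T$ of one of its endpoints.

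The main estimate bounds the total residual on an interval by the residual near its endpoints.

**Lemma 7.** *There is an absolute constant $C_1\ge1$ with the following property. If $\mathcal J$ is $(\alpha,\eta)$-regular with $\eta\le1/(C_1\tau_\alpha)$, and $\mathcal I$ is an interval with $\mathcal I\cup\partial\mathcal I\subseteq\mathcal J$, then*
$$\sum_{k\in\mathcal I}R_k\le\frac{C_1\tau_\alpha}{T}\sum_{k\in\partial\mathcal I}R_k.$$

*Proof.* See Appendix F.1. $\square$

Applied to nested intervals, it gives exponential decay.

**Lemma 8.** *Let $\mathcal J=[k_1,k_2]$ be as in Lemma 7, and let $k_0=\lfloor(k_1+k_2)/2\rfloor$. Then*
$$R_{k_0}\le4\exp\Big(-\frac{|\mathcal J|}{24C_1\tau_\alpha}\Big)\sum_{k\in\mathcal J}R_k.$$

*Proof.* See Appendix F.2. $\square$

We first show that $\tau_\alpha\le C_2\tau$ for all $\alpha\ge\delta/(2L)$, with $C_2$ absolute. We have $T^2=\mathcal O(\kappa/\delta)$. If $\alpha L\le1$ or $\alpha\mu\ge1$, then $\min(T,\hat L)\le300$. Otherwise,
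$$\min(T,\hat L)\le T^{2/3}\hat L^{1/3}=\mathcal O\Big(\Big(\frac{\alpha L}{\alpha\mu}\Big)^{1/3}\Big)=\mathcal O(\kappa^{1/3}).$$

Now fix $k$. If $k\le2+2\beta C_1C_2\tau$, the theorem follows from $V^k\le\Gamma_k^2V^0$ by taking $C_\beta$ large.

Otherwise, consider the iterations $j=\lceil k/2\rceil,\dots,k-1$. They satisfy $\gamma_j\le e^\eta$ with $\eta=2\beta/k\le1/(C_1C_2\tau)$, and the product of these factors is at most $e^\beta$.

Partition these iterations into intervals. Start a new interval at each backtracking iteration, and whenever the stepsize exceeds twice its value at the start of the current interval. The second event occurs at most $\beta/\log2$ times. By Lemma 3(i), there are $\mathcal O_\beta(\ell_k)$ intervals. Each satisfies the hypotheses of Lemma 8, with $\alpha$ equal to its first stepsize.

On one such interval $\mathcal J=[k_1,k_2]$, Lemma 3 gives
$$V^{k_2+1}\le e^{\mathcal O_\beta(\ell_k)}R_{k_0},\qquad\sum_{j\in\mathcal J}R_j\le4k\,\Gamma_k^2V^{k_1}.$$
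Together with Lemma 8, this yields
$$V^{k_2+1}\le V^{k_1}\exp\Big(-\frac{|\mathcal J|}{24C_1C_2\tau}+\mathcal O_\beta(\ell_k)\Big).$$
Multiply over the intervals, whose lengths sum to $\lfloor k/2\rfloor$, and use $V^{\lceil k/2\rceil}\le\Gamma_k^2V^0$. $\square$

## C Proof of Corollary 4.1

We have $\ell_k\le\ell_0+\log(1+k/\tau)$. With the constants of Theorem 4, there is $C'_\beta$ such that $2C_\beta\log^2(1+x)\le x/(2C)+C'_\beta$ for all $x\ge0$. Hence
$$V^k\le V^0\exp\Big(-\frac{k}{2C\tau}+2C_\beta\ell_0^2+C'_\beta\Big).$$
The claim follows because $\ell_0\ge1$. $\square$

## D Proof of Theorem 5

By rescaling the losses, we may assume $\alpha_{-1}=1$. We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write its elements as $x=(x_\parallel,x_\perp)$. Put $w=1-\lambda$ and
$$h(\zeta)=\frac{1-\zeta}{w}+\frac{\lambda\zeta^2}{w^2(1-\zeta)}=\frac{\zeta^2-2w\zeta+w}{w^2(1-\zeta)}.$$
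We first reduce the construction to a single function.

**Lemma 9.** *Let $a\ge0$, $\zeta\in\mathbb C$, and $\rho=|\zeta|\in(0,1)$. Set $\xi_k=(\rho^k,a\zeta^k)$ and $e_k=\xi_{k+1}/w-\xi_k$. Suppose that $f$ is $L$-smooth and $\mu$-strongly convex, and that for all $k\ge0$,*
$$\nabla f(\xi_k)=\big(h(\rho)\rho^k,\ h(\zeta)a\zeta^k\big),\qquad B_f(\xi_k+e_k,\xi_k)\le\frac\delta2\|e_k\|^2.\tag{9}$$
*Then there is an instance of (P) with the same $\mu$ and $L$, on which Algorithm 1 has $\alpha_k\equiv1$ and $\|\mathbf X^k-\mathbf X^\star\|=\rho^k\|\mathbf X^0-\mathbf X^\star\|>0$.*

*Proof.* Take $u\ne0$ with $Wu=wu$; then $\sum_iu_i=0$. Let $\pi_k=-\lambda w^{-2}\sum_{j>k}\xi_j$. The definition of $h$ gives
$$(\xi_{k+1}-\xi_k)/w=-\nabla f(\xi_k)-\pi_{k+1},\qquad\pi_{k+1}-\pi_k=\lambda w^{-2}\xi_{k+1}.$$
Define
$$f_i(x)=\begin{cases}u_i^2f(x/u_i)+u_i\langle\pi_0,x\rangle,&u_i\ne0,\\ \frac\mu2\|x\|^2,&u_i=0.\end{cases}$$
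These losses satisfy Assumption 1, and $\nabla f_i(u_ix)=u_i(\nabla f(x)+\pi_0)$ in both cases. In particular, $x^\star=0$.

Since $Qu=(\lambda/w)u$, the sequences
$$\mathbf X^k=u\xi_k^\top/w,\qquad\mathbf X^{k+1/2}=u\xi_k^\top,\qquad\mathbf D^k=u(\pi_k-\pi_0)^\top$$
satisfy (4) with $\alpha_k=1$ and $\mathbf D^0=0$. Test (2) for agent $i$ at $\alpha=1$ is the inequality in (9) multiplied by $u_i^2$. So every step is accepted. Finally, $\|\xi_k\|=\rho^k\|\xi_0\|$. $\square$

Put $H=(\delta\kappa)^{1/3}/16$. In each of three cases, we find a trajectory whose error is multiplied at every step by some $\rho\ge1/2$ with $1-\rho=\mathcal O_\delta(1/\tau)$. This suffices, since then $\rho\ge e^{-2(1-\rho)}$.

**Case 1: $\lambda\kappa^{2/3}\ge\delta^2/256$.** Here $\tau=\mathcal O_\delta(\kappa)$. Take $L=\delta/2$, $\mu=L/\kappa$, and $f_i(x)=\frac12(Lx_\parallel^2+\mu|x_\perp|^2)$. Start all agents at $(0,1)$. Every step is accepted, $\mathbf D^k=0$, and $\rho=1-\delta/(2\kappa)$.

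**Case 2: $\lambda\kappa^{2/3}<\delta^2/256$ and $H<1$.** Here $\tau=\mathcal O_\delta(1/\lambda)$. We have
$$h(1-4\lambda/\delta)\le\frac{4\lambda}{\delta w}+\frac{\delta}{4w^2}<\delta,$$
while $h(\rho)\to\infty$ as $\rho\uparrow1$. So $h(\rho)=\delta$ for some $\rho\in(1-4\lambda/\delta,1)$. Apply Lemma 9 with $a=0$, $\zeta=\rho$, $f=\frac\delta2\|\cdot\|^2$, $L=\delta$, and $\mu=\delta/\kappa$.

**Case 3: $\lambda\kappa^{2/3}<\delta^2/256$ and $H\ge1$.** Here $\tau\le2\kappa^{1/3}/\lambda$ and $\lambda\le\delta/(256H^2)$. Set
$$\rho=1-\frac\lambda H,\qquad\mu=\frac\delta{128H^2},\qquad L=\kappa\mu=32H,\qquad q=4\sqrt{\frac{H^3}\delta},\qquad a=\frac{q\sqrt\lambda}H.$$
Then $w\le\rho<1$ and $1-\rho=\mathcal O_\delta(1/\tau)$. It remains to choose $\zeta$ and $f$ satisfying (9).

*The helix.* Let $\zeta$ be a root of $t^2-(w+\rho^2)t+\rho^2$. The roots are nonreal, because $2\rho-w-\rho^2=\lambda-(1-\rho)^2>0$. Evaluating the polynomial at $t=0,1,w$ gives
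$$|\zeta|=\rho,\qquad|1-\zeta|=\sqrt\lambda,\qquad|w-\zeta|=\rho\sqrt\lambda.$$
Substitution gives $h(\zeta)=(w-\rho^2)/w^2$. This number is real, and $|h(\zeta)|\le2\lambda\le\mu$. Moreover,
$$h(\rho)=\frac{\lambda}{Hw}+\frac{H\rho^2}{w^2}\in\Big[H,\frac32H\Big].$$
Define the symmetric map $Px=(P_\parallel x_\parallel,P_\perp x_\perp)$, with $P_\parallel=h(\rho)-\mu$ and $P_\perp=h(\zeta)-\mu$. Then
$$\tfrac{15}{16}H\le P_\parallel\le\tfrac32H,\qquad|P_\perp|\le2\mu=\frac H{4q^2}.$$

Consecutive points of the helix satisfy $a|\zeta^{k+1}-\zeta^k|=q(\rho^k-\rho^{k+1})$. By the triangle inequality, every chord $\Delta=\xi_j-\xi_k$ satisfies $|\Delta_\perp|\le q|\Delta_\parallel|$. Therefore
$$\langle P\Delta,\Delta\rangle\ge\tfrac{11}{16}H\Delta_\parallel^2,\qquad\|P\Delta\|^2\le3H^2\Delta_\parallel^2.\tag{10}$$

Next, $e_k=w^{-1}\big((\rho-w)\rho^k,\ a(\zeta-w)\zeta^k\big)$ and $0\le\rho-w\le\lambda\rho$. Hence $|(e_k)_\parallel|\le(H/q)|(e_k)_\perp|$. For every chord $\Delta$, it follows that
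$$|\langle P\Delta,e_k\rangle|\le\Big(\frac{3H^2}{2q}+\frac H{4q}\Big)|\Delta_\parallel|\,\|e_k\|\le\frac{2H^2}q|\Delta_\parallel|\,\|e_k\|.\tag{11}$$

*The function.* With $L'=16H$, define
$$\psi_j(x)=\langle P\xi_j,x\rangle-\frac12\langle P\xi_j,\xi_j\rangle+\frac{\|P\xi_j\|^2}{2L'},\qquad\psi=\sup_{j\ge0}\psi_j,$$
$$\phi(x)=\min_{x'}\Big\{\psi(x')+\frac{L'}2\|x-x'\|^2\Big\},\qquad f=\phi+\frac\mu2\|\cdot\|^2.$$
The function $\psi$ is finite and convex. Its Moreau envelope $\phi$ is convex and $L'$-smooth, with gradient $L'(x-x')$, where $x'$ is the minimizer [16]. Thus $f$ is $\mu$-strongly convex and $L$-smooth.

Let $\xi_k'=\xi_k-P\xi_k/L'$ and $\Delta=\xi_j-\xi_k$. For any $e\in\mathbb R^3$, expansion and (10) give
$$(\psi_j-\psi_k)(\xi'_k+e)=\langle P\Delta,e\rangle-\frac12\langle P\Delta,\Delta\rangle+\frac{\|P\Delta\|^2}{2L'}\le\langle P\Delta,e\rangle-\frac H4\Delta_\parallel^2.\tag{12}$$
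Taking $e=0$ shows that $\psi_k$ attains the supremum at $\xi'_k$. So $P\xi_k\in\partial\psi(\xi'_k)$, and $\xi'_k$ is the minimizer defining $\phi(\xi_k)$. Hence $\nabla\phi(\xi_k)=P\xi_k$, which is the first condition in (9).

*The test.* Use $x'=\xi'_k+e_k$ in the definition of $\phi(\xi_k+e_k)$. By (11) and (12),
$$B_\phi(\xi_k+e_k,\xi_k)\le(\psi-\psi_k)(\xi'_k+e_k)\le\sup_{t\ge0}\Big(\frac{2H^2}q\|e_k\|\,t-\frac H4t^2\Big)=\frac\delta4\|e_k\|^2.$$
Since $\mu\le\delta/2$, the second condition in (9) follows. Lemma 9 completes the proof. $\square$

## E Proof of Theorem 6

By cocoercivity, (6) holds for $\alpha\le1/L$. It also remains true when $\alpha$ is decreased. Lemma 3 therefore applies to Algorithm 2 with the same proof.

Fix $k\ge1$ and write $v=v_{k-1}$, $\Delta g=g_k-g_{k-1}$, and $r=\alpha_k/\alpha_{k-1}\le\gamma_k$. From (4),
$$z_k-z_{k-1}=Wv,\qquad s_k=-\alpha_kW(g_k+d_{k-1})=W(rv-\alpha_k\Delta g).$$
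Let $t=\alpha_k\langle\Delta g,Wv\rangle$. Summing (6) over the agents gives $\alpha_k^2\|\Delta g\|^2\le t$. With Cauchy–Schwarz and strong convexity, this yields $\alpha_k\mu\|Wv\|^2\le t\le\|Wv\|^2$. It also gives
$$\|s_k\|^2_{W^{-1}}=\|rv-\alpha_k\Delta g\|_W^2\le r^2\|v\|_W^2-(2r-1)t.\tag{13}$$
The right-hand side is at most $\max(r,1-r)^2\|v\|^2\le\gamma_k^2\|v\|^2$. By (1) and (5), we always have $R_k\le\gamma_k^2R_{k-1}$.

If $k$ is not a backtracking iteration, then $r=\gamma_k\ge1$, so $(2r-1)\alpha_k\ge r^2\alpha_{k-1}$. In that case (13) is at most
$$\gamma_k^2\Big(\|v\|_W^2-\frac\delta{2\kappa}\|Wv\|^2\Big)\le\gamma_k^2\Big(1-\frac\delta{2\kappa}\Big)\|v\|^2,$$
because $x-\frac{\delta}{2\kappa}x^2$ is nondecreasing on $[0,1]$. Using $A\preceq(1-\lambda)Q$ in (5), we get
$$R_k\le\gamma_k^2(1-\sigma)R_{k-1}.$$

Since $\sigma\le1/2$, each backtracking iteration loses at most a factor $2$ against this bound. By Lemma 3,
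$$R_k\le4\Gamma_k^2\cdot\frac{2L\alpha_{-1}\Gamma_k}\delta\,(1-\sigma)^k\,V^0.$$
Lemma 3(iii) gives the bound on $V^k$. The iteration count follows as in Appendix C, using $\ell_k\le\ell_0+\log(1+2\sigma k)$. $\square$

## F Proof of the Intermediate Results in Appendix B

### F.1 Proof of Lemma 7

In this proof, $\sum_k$ runs over $k\in\mathcal I$. Set
$$\mathsf R=\sum_kR_k,\qquad\mathsf R_\partial=\sum_{k\in\partial\mathcal I}R_k,\qquad\mathsf E=T\,\mathsf R_\partial+\eta T^2\,\mathsf R.$$
We write $x\mathrel{\dot\le}y$ if $x\le y+C\mathsf E$ for an absolute constant $C$, and $x\doteq y$ if this holds in both directions. We will prove that
$$\mathsf R\le C\,\tau_\alpha T^{-2}\,\mathsf E.\tag{14}$$
The right-hand side equals $C\tau_\alpha(\mathsf R_\partial/T+\eta\mathsf R)$. For $C_1\ge2C$, the last term is absorbed into the left-hand side, and the lemma follows.

**Preliminaries.** For $0\le t\le T$, equation (4) gives
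$$G_{k,t}:=\alpha_k(g_k-g_{k+t})=\theta_{k,t}v_{k+t}-v_k+Q\sum_{r=1}^t\theta_{k,r}\,y_{k+r}.\tag{15}$$
Here $\theta_{k,r}=\alpha_k/\alpha_{k+r}\in[\frac12,1]$, and $1-\theta_{k,r}\le\eta T\le1$.

Call a *monomial* either $\langle v_{k+i},Pv_{k+j}\rangle$ with $0\preceq P\preceq I$, or $\langle y_{k+i},Py_{k+j}\rangle$ with $0\preceq P\preceq Q$, where $-1\le i,j\le T+1$. Its absolute value is at most $(R_{k+i}+R_{k+j})/2$. After summing a monomial over $k$, we have two rules:

- Shifting $i$ and $j$ by a common amount, within the stated range, changes the sum by $\mathcal O(\mathsf R_\partial)$.
- Replacing a factor $\theta_{k,r}$ by $1$ changes the sum by at most $\eta T(\mathsf R+\mathsf R_\partial)$.

Every combination of monomials below has coefficients of total absolute value $\mathcal O(T)$. Up to $\doteq$, we may therefore drop the factors $\theta_{k,r}$ and express it through the correlations
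$$\mathsf c^P_t=\sum_k\langle v_k,Pv_{k+|t|}\rangle,\qquad\mathsf n_t^P=\sum_k\langle y_k,Py_{k+|t|}\rangle.$$
We write $\mathsf c_t=\mathsf c_t^I$ and $\bar y_k=\frac1T\sum_{t=0}^{T-1}y_{k+t}$, and define
$$\mathsf v=\sum_k\|v_k\|^2,\quad\mathsf s=\sum_k\|s_k\|^2,\quad\mathsf e_t=\sum_k\|y_{k+t}-y_k\|_Q^2,\quad\mathsf p=\sum_k\|\bar y_k\|^2_{QA}.$$
Let $\bar{\mathsf c}$ and $\bar{\mathsf e}$ be the averages of $\mathsf c_t$ and $\mathsf e_t$ over $t=0,\dots,T-1$.

Since $\sum_k\|y_{k+t}-y_k\|_P^2\doteq2(\mathsf n_0^P-\mathsf n_t^P)$, we have
$$|\mathsf c_t^P|\mathrel{\dot\le}\mathsf v,\qquad\mathsf n_t^P\mathrel{\dot\le}\mathsf n_0^P,\qquad\mathsf n_0^Q-\mathsf n_t^Q\doteq\tfrac12\mathsf e_t,\qquad\mathsf n_0^A-\mathsf n_1^A\mathrel{\dot\le}\tfrac12\mathsf v.\tag{16}$$
By Lemma 3(i), (5), and $\alpha_k\le\alpha_{k+t}$,
$$\sum_k\alpha_kb_{k+t}\mathrel{\dot\le}\tfrac12\mathsf s\qquad(0\le t\le T).\tag{17}$$

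For $0\preceq P\preceq Q$, sum the variance identity
$$\frac1T\sum_{t=0}^{T-1}\|y_{k+t}\|_P^2=\|\bar y_k\|_P^2+\frac1{T^2}\sum_{0\le t<t'<T}\|y_{k+t}-y_{k+t'}\|_P^2$$
over $k$. Each lag $t'-t$ occurs at most $T$ times. Taking $P=A^2,\ QA,\ Q$ and using (1), we obtain
$$\mathsf n_0^{A^2}\mathrel{\dot\le}\mathsf p+\tfrac14\bar{\mathsf e},\qquad\mathsf n_0^{QA}\mathrel{\dot\le}\mathsf p+\bar{\mathsf e},\qquad\mathsf n_0^Q\mathrel{\dot\le}\mathsf p/\lambda+\bar{\mathsf e}.\tag{18}$$
Finally, $s_k=v_k+Ay_{k-1}$ gives
$$\|s_k\|^2=\|v_k\|^2+\|Ay_{k-1}\|^2+\|y_k\|_A^2-\|y_{k-1}\|_A^2-\|v_k\|_A^2.$$
Summing over $k$ and using (18),
$$\mathsf s\mathrel{\dot\le}\mathsf v+\mathsf p+\tfrac14\bar{\mathsf e}.\tag{19}$$

**Step 1: Comparing two iterates.** By (15) and (16), for $0\le t\le T$,
$$\sum_k\langle G_{k,t},y_{k+t}-y_k\rangle\doteq\sum_{r=1}^t\big(\mathsf c_{t-r}-\mathsf c_r+\mathsf n^Q_{t-r}-\mathsf n^Q_r\big)\doteq\mathsf v-\mathsf c_t+\tfrac12\mathsf e_t\mathrel{\dot\ge}0.\tag{20}$$
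Identity (7) gives
$$\langle G_{k,t},y_{k+t}-y_k\rangle+\alpha_kB_F(y_{k+t},z_k)\le\alpha_k(b_k+b_{k+t}).$$
Hence, by (17),
$$\mathsf v-\mathsf c_t+\tfrac12\mathsf e_t+\sum_k\alpha_kB_F(y_{k+t},z_k)\mathrel{\dot\le}\mathsf s.\tag{21}$$
Average (21) over $t<T$, drop the Bregman terms, and insert (19). This yields
$$\bar{\mathsf e}\mathrel{\dot\le}4(\mathsf p+\bar{\mathsf c}).\tag{22}$$

Strong convexity and $\hat\mu\le1$ give
$$\hat\mu\|y_{k+T}-y_k\|^2\le4\alpha_kB_F(y_{k+T},z_k)+2\|s_k\|^2.$$
So (21) at $t=T$ implies $\hat\mu\sum_k\|y_{k+T}-y_k\|^2\mathrel{\dot\le}6\mathsf s$. Since $1/T\le\sqrt{\hat\mu}/300$,
$$\bar{\mathsf c}=\frac{\mathsf v-\mathsf c_T}T+\frac1T\sum_k\langle v_k,y_{k+T}-y_k\rangle\mathrel{\dot\le}\frac{2\mathsf v}{300}+\frac{\mathsf v+6\mathsf s}{600}\le\frac{\mathsf v+\mathsf s}{100}.\tag{23}$$

**Step 2: Summing along a cycle.** Convexity gives
$$F(y_{k+r})-F(y_{k+r-1})\le b_{k+r}+\langle g_{k+r},v_{k+r}\rangle,$$
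$$F(y_{k+T})-F(y_k)\ge-b_k+\langle g_k,y_{k+T}-y_k\rangle.$$
Sum the first inequality over $r=1,\dots,T$ and compare with the second:
$$\sum_{r=1}^T\langle G_{k,r},v_{k+r}\rangle\le\alpha_k\sum_{r=0}^Tb_{k+r}.\tag{24}$$
In the terms containing $Q$, write $v_{k+r}=y_{k+r}-y_{k+r-1}$. Then
$$\sum_k\langle G_{k,r},v_{k+r}\rangle\doteq\mathsf v-\mathsf c_r+\sum_{j=1}^r\big(\mathsf n^Q_{r-j}-\mathsf n^Q_{r-j-1}\big)=\mathsf v-\mathsf c_r+\mathsf n^Q_{r-1}-\mathsf n^Q_1\mathrel{\dot\ge}\mathsf v-\mathsf c_r-\tfrac12\mathsf e_{r-1}.$$
Also $\frac1T\sum_{r=1}^T\mathsf c_r\mathrel{\dot\le}\bar{\mathsf c}$. Summing (24) over $k$, dividing by $T$, and using (17), we get
$$\mathsf v\mathrel{\dot\le}\bar{\mathsf c}+\tfrac12\bar{\mathsf e}+\tfrac23\mathsf s.$$
With (19) and (22), this gives
$$\mathsf v\mathrel{\dot\le}3\bar{\mathsf c}+2\bar{\mathsf e}+2\mathsf p\mathrel{\dot\le}11\bar{\mathsf c}+10\mathsf p,\qquad\mathsf s\mathrel{\dot\le}12\bar{\mathsf c}+12\mathsf p.$$
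Add these bounds and apply (23). Then use (22) once more. We obtain
$$\mathsf v+\mathsf s\mathrel{\dot\le}30\,\mathsf p,\qquad\bar{\mathsf e}\mathrel{\dot\le}6\,\mathsf p.\tag{25}$$

**Step 3: Persistent disagreement is incompatible with acceptance.** Apply (7) with $y=z=z_k$ and $(y',z')=(y_{k+t},z_{k+t})$. It gives
$$\langle G_{k,t},y_{k+t}-y_k\rangle+\langle G_{k,t},s_k\rangle\le\alpha_kb_{k+t}.$$
By (17) and (20), $\sum_k\langle G_{k,t},s_k\rangle\mathrel{\dot\le}\mathsf s/2$.

We now bound this sum from below using (15). Young's inequality gives
$$\sum_k\langle\theta_{k,t}v_{k+t}-v_k,s_k\rangle\mathrel{\dot\ge}-(\mathsf v+\mathsf s).$$
Since $Qs_k=A(y_k-y_{k-1})+QAy_k$, the remaining part satisfies
$$\sum_k\sum_{r=1}^t\theta_{k,r}\langle y_{k+r},Qs_k\rangle\doteq\mathsf n_1^A-\mathsf n_{t+1}^A+\sum_{r=1}^t\mathsf n_r^{QA}\mathrel{\dot\ge}-\tfrac12\mathsf v+\sum_{r=1}^t\mathsf n_r^{QA}.$$
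Thus $\sum_{r=1}^t\mathsf n_r^{QA}\mathrel{\dot\le}\frac32(\mathsf v+\mathsf s)$ for every $t\le T$. Expanding the definition of $\mathsf p$, and using (18) and (25),
$$T\mathsf p\doteq\mathsf n_0^{QA}+\frac2T\sum_{t=0}^{T-1}\sum_{r=1}^t\mathsf n_r^{QA}\mathrel{\dot\le}\mathsf p+\bar{\mathsf e}+3(\mathsf v+\mathsf s)\mathrel{\dot\le}97\,\mathsf p.$$
As $T\ge300$, we conclude that $T\mathsf p=\mathcal O(\mathsf E)$. From (25), (21), and (18),
$$\mathsf v+\mathsf s+\max_{t\le T}\mathsf e_t=\mathcal O(\mathsf E),\qquad\mathsf n_0^Q\le C\Big(1+\frac1{\lambda T}\Big)\mathsf E.\tag{26}$$

**Step 4: Using smoothness.** We have $z_{k+T}-z_k=W\sum_{r=0}^{T-1}v_{k+r}=W(y_{k+T-1}-y_{k-1})$. By (15) and (16),
$$-\sum_k\langle G_{k,T},z_{k+T}-z_k\rangle\doteq\mathsf c_0^W-\mathsf c_T^W+\mathsf n^A_{T-1}+\mathsf n^A_T+\mathsf n^A_{T+1}-\mathsf n_0^A-2\mathsf n_1^A\mathrel{\dot\le}3\mathsf v.$$
Cocoercivity gives $\|G_{k,T}\|^2\le-2\hat L\langle G_{k,T},z_{k+T}-z_k\rangle$. Hence $\sum_k\|G_{k,T}\|^2=\mathcal O(\hat L\mathsf E)$ by (26).

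Let $\tilde y_k$ be the average of $y_{k+1},\dots,y_{k+T}$ with weights proportional to $\theta_{k,r}$. Since $\sum_{r=1}^T\theta_{k,r}\ge T/2$, each weight is at most $2/T$. From (15), (26), and $\hat L\ge1$,
$$\sum_k\|\tilde y_k\|_Q^2\le\frac1\lambda\sum_k\|Q\tilde y_k\|^2=\mathcal O\Big(\frac{\hat L\,\mathsf E}{\lambda T^2}\Big),\qquad\sum_k\|y_k-\tilde y_k\|_Q^2\le\frac2T\sum_{r=1}^T\mathsf e_r=\mathcal O(\mathsf E).$$
Therefore $\mathsf n_0^Q\le C\big(1+\hat L/(\lambda T^2)\big)\mathsf E$. Taking the better of this bound and (26),
$$\mathsf R=\mathsf v+\mathsf n_0^Q\le C\Big(1+\frac{\min(T,\hat L)}{\lambda T^2}\Big)\mathsf E,$$
which is (14). $\square$

### F.2 Proof of Lemma 8

Let $S_j=\sum_{|k-k_0|\le6Tj}R_k$, and let $j_*$ be the largest $j$ for which this range lies in $\mathcal J$. Then $j_*\ge|\mathcal J|/(12T)-2$.

For $j<j_*$, apply Lemma 7 to $\mathcal I=\{k:|k-k_0|\le6Tj+3T\}$. The set $\partial\mathcal I$ lies in $\{k:6Tj<|k-k_0|\le6T(j+1)\}$. With $x=T/(C_1\tau_\alpha)\le1$, we get $xS_j\le S_{j+1}-S_j$. Consequently,
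$$R_{k_0}=S_0\le(1+x)^{-j_*}S_{j_*}\le4\exp\Big(-\frac{x|\mathcal J|}{24T}\Big)\sum_{k\in\mathcal J}R_k.\qquad\square$$
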